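# STOCHASTIC CONVEX PROGRAMMING: WHEN ARE DUAL SOLUTIONS TYPICAL?

Claude

*Autonomous unpublished manuscript*

**A two-stage stochastic convex program with compact decision sets is known to have summable multipliers for a dense set of feasible right-hand sides in $\mathscr L^\infty$. The size of this set is studied for nonatomic probability spaces. If the second-stage functions are differentiable in the first-stage variable, the set is the union of an open set and a meager set. Outside a meager set, multipliers then exist if and only if some optimal first-stage decision has a uniformly strictly feasible recourse. Without differentiability, the same equivalence holds for almost every strictly feasible member of a finite-dimensional family of perturbations of the right-hand side and the cost. For recourse problems in which the first stage acts only through a technology matrix, a necessary and sufficient condition is given for multipliers to exist generically, whatever the first stage may be.**

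**1. Introduction.** Let $(S,\Sigma,\sigma)$ be a probability space. We consider the model of Rockafellar and Wets [12], in which a decision $x\in R^n$ precedes the observation of $s\in S$ and a recourse $z(s)\in R^{n_2}$ follows it. For $u=(u_1,u_2)$ in $U=R^{m_1}\times\mathscr L^\infty_m$, where $m\ge1$, the problem $\mathbf P(u)$ is to minimize

$$f_{10}(x)+\int_S f_{20}(s,x,z(s))\,\sigma(ds)\tag{1.1}$$

over all $x$ and measurable $z$ satisfying

$$x\in C_1,\qquad f_{1i}(x)\le u_{1i},\quad i=1,\dots,m_1,\tag{1.2}$$

and almost surely

$$z(s)\in C_2,\qquad f_{2i}(s,x,z(s))\le u_{2i}(s),\quad i=1,\dots,m.\tag{1.3}$$

We assume throughout that $C_1$ and $C_2$ are nonempty, compact and convex, and that the functions $f_{1i}$ and $f_{2i}(s,\cdot,\cdot)$ are finite and convex on the whole space. For fixed $(x,z)$, the function $f_{2i}(\cdot,x,z)$ is to be summable if $i=0$, and bounded and measurable if $i\ge1$. To these hypotheses of [12, Theorem 3] we add that $\sigma$ is *nonatomic*.

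Let $\varphi(u)$ be the optimal value. It is shown in [12] that $\varphi(u)$ equals the supremum in a dual problem over $Y=R^{m_1}\times\mathscr L^1_m$. When $\varphi(u)$ is finite, $y\in Y$ solves the dual exactly when

$$\varphi(u')\ge\varphi(u)-\langle u'-u,y\rangle\quad\text{for all }u'\in U.\tag{1.4}$$

We call such a $y$ a *multiplier*. As in [12], $\mathbf P(u)$ is *regular* if it has one.

Rockafellar and Wets deduce from [2] that the regular problems are norm-dense among the feasible ones, and they interpret this as saying that a dual solution "typically" exists. A dense set can nevertheless be negligible. Our purpose is to decide when the interpretation is correct in the sense of Baire category, and to find out what the regular problems look like once a negligible set has been discarded.

Put

$$h(s,x,\omega)=\min_{z\in C_2}\max_{1\le i\le m}[f_{2i}(s,x,z)-\omega_i],\qquad H(x,w)=\operatorname*{ess\,sup}_s h(s,x,w(s))\tag{1.5}$$

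for $\omega\in R^m$ and $w\in\mathscr L^\infty_m$. Thus $H(x,u_2)<0$ means that $x$ admits a recourse satisfying the inequalities (1.3) with a margin independent of $s$. Let $\Omega$ be the set of $u$ for which some $x\in C_1$ has $H(x,u_2)<0$ and satisfies the inequalities (1.2) strictly. This is the interior of $\operatorname{dom}\varphi$, and the rest of $\operatorname{dom}\varphi$ is nowhere dense. We shall compare the sets

$$\mathrm{Reg}=\{u\in\Omega\mid \mathbf P(u)\text{ is regular}\},$$

$$\mathrm{Str}=\{u\in\Omega\mid H(x,u_2)<0\text{ for some optimal first-stage decision }x\}.$$

In §3 it is proved that these sets have the same interior. In §4 they are shown to agree almost everywhere in a finite-dimensional family in which the cost is perturbed along with $u$.

The main result, in §5, concerns perturbations of $u$ alone. If the $f_{2i}$ are differentiable in $x$, then Reg differs from its interior, and hence from Str, by a meager set. We do not know whether differentiability can be dropped from this statement. The restriction to two stages cannot be dropped (§7).

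In §6 we suppose that $x$ enters the second stage only through a term $T(s)x$ in the constraints, and we obtain a criterion in terms of the data. Regular problems are typical for every first stage precisely when the second-stage subproblems *fail* to have multipliers at a dense set of the relevant boundary points of feasibility. For linear recourse this happens only in a trivial case.

Earlier work on dual attainment in this model gives sufficient conditions. Rockafellar and Wets obtain multipliers in $(\mathscr L^\infty)^*$ under strict feasibility [13], and summable ones under relatively complete recourse [14]. These results have been extended to Banach space models by Geiersbach and Wollner [6], and to general multistage problems by Pennanen and Perkkiö [10]. The inclusion $\mathrm{Str}\subset\mathrm{Reg}$ is a local form of the idea of [14]. What is new here are the converse statements and the criterion of §6.

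Generic well-posedness of convex programs is studied in [8]. A link between category and attainment is also known in Banach space geometry: by a theorem of Bourgain and Stegall, the support functionals of a separable, nondentable, bounded closed convex set form a meager set (see [1], and [9] for later work). That theory does not provide an *open* set of attainment. In the present setting openness comes from the finite dimension of the first stage.

**2. The second-stage cost.** Right-hand sides are measured in the maximum norm, and $U$ carries the corresponding essential supremum norm. Integrals are taken with respect to $\sigma$. We write $e=(1,\dots,1)\in R^m$, and $\chi_B=(0,1_Be)\in U$ for $B\in\Sigma$. Define

$$q(s,x,\omega)=\min\{f_{20}(s,x,z)\mid z\in C_2,\ f_{2i}(s,x,z)\le\omega_i,\ i=1,\dots,m\}.$$

This function is jointly measurable, lower semicontinuous and convex in $(x,\omega)$, and nonincreasing in $\omega$. It is finite exactly where $h\le0$, and continuous in $(x,\omega)$ where $h<0$. Note that $h(s,x,\omega+te)=h(s,x,\omega)-t$.

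Let $F_1(x,u_1)$ equal $f_{10}(x)$ if (1.2) holds and $+\infty$ otherwise, and set

$$j(x,u)=F_1(x,u_1)+\int q(s,x,u_2(s)).$$

By [12, Theorems 2 and 3], $\varphi(u)=\min_xj(x,u)$. The set of minimizers is denoted by $X(u)$. On $\Omega$ the function $\varphi$ is convex and bounded, hence locally Lipschitzian.

Let $C$ be the set of points within distance 1 of $C_1$. Convexity yields a summable $\beta\ge1$ with $|f_{20}(s,x,z)|\le\beta(s)$ on $C\times C_2$. It also shows that $h(s,\cdot,\cdot)$ is Lipschitzian on $C\times R^m$, uniformly in $s$ [11, Theorem 10.6].

Now let $x\in C_1$, $\epsilon>0$ and $(v,-\lambda)\in\partial q(s,x,\omega)$. Then $\lambda\ge0$, and

$$|v|\le\Lambda_\epsilon\,\beta(s)\quad\text{if }h(s,x,\omega)\le-\epsilon,\tag{2.1}$$

$$\epsilon\,e\cdot\lambda\le2\beta(s)+v\cdot(x-\xi)\quad\text{if }\xi\in C\text{ and }h(s,\xi,\omega)\le-\epsilon,\tag{2.2}$$

where $\Lambda_\epsilon$ is independent of $s$, $x$ and $\omega$. The first estimate holds because $|q|\le\beta(s)$ on a ball about $(x,\omega)$ whose radius depends only on $\epsilon$. The second is the subgradient inequality at the point $(\xi,\omega-\epsilon e)$.

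Lyapunov's theorem is used in the following form [5]. If $v_1,\dots,v_p$ are summable vector functions and the weights $\alpha_i\ge0$ add up to 1, there is a measurable partition $S_1,\dots,S_p$ of $S$ with

$$\sum_i\int_{S_i}v_i=\sum_i\alpha_i\int v_i.\tag{2.3}$$

PROPOSITION 1. *Let $u\in\Omega$.*

(a) *If $y$ is a multiplier and $x\in X(u)$, there is a summable $v$ such that $(v(s),-y_2(s))\in\partial q(s,x,u_2(s))$ almost surely and $-\int v\in\partial_xF_1(x,u_1)$.*

(b) *Suppose $v$ is summable, $v(s)\in\partial_xq(s,x,u_2(s))$ almost surely, and $-\int v\in\partial_xF_1(x,u_1)$. Then $x\in X(u)$, and every $x'\in X(u)$ satisfies almost surely*

$$q(s,x',u_2(s))=q(s,x,u_2(s))+v(s)\cdot(x'-x).$$

*Proof.* Part (b) follows on integrating the subgradient inequalities. In (a) we have $y\ge0$, since $\varphi$ is nonincreasing. The function

$$l(s,x')=\min_\omega[q(s,x',\omega)+y_2(s)\cdot\omega]=\min_{z\in C_2}\Big[f_{20}(s,x',z)+\sum_iy_{2i}(s)f_{2i}(s,x',z)\Big]$$

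is finite and convex in $x'\in R^n$ and summable in $s$. For each $x'$ the first minimum is attained by a bounded measurable $\omega(s)$.

By (1.4), the pair $(x,u)$ minimizes $j(x',u')+\langle u',y\rangle$. Hence $x$ minimizes $F_1(\cdot,u_1)+\int l(s,\cdot)$, and $u_2(s)$ almost surely attains the minimum defining $l(s,x)$. A finite convex expectation may be subdifferentiated under the integral sign [15, Theorem 7.47]. This gives a summable $v(s)\in\partial l(s,x)$ with $-\int v\in\partial_xF_1(x,u_1)$, and this $v$ has the required properties.

Call an open ball $G\subset\Omega$ *small* if there are $x^0\in C_1$ and $\epsilon_0>0$ such that

$$f_{1i}(x^0)\le u_{1i}-\epsilon_0\ \ (i=1,\dots,m_1),\qquad H(x^0,u_2)\le-\epsilon_0\qquad\text{for all }u\in G.\tag{2.4}$$

Every point of $\Omega$ is the center of such a ball.

PROPOSITION 2. *Let $u$ and $u^k$ lie in a small ball, with $u_1^k\to u_1$ and $u_2^k\to u_2$ in measure. Suppose $\limsup H(x,u_2^k)\le0$ for some $x\in X(u)$, as is the case if $u^k\to u$ in norm. Then every cluster point of a sequence $x^k\in X(u^k)$ belongs to $X(u)$.*

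*Proof.* We may assume that $x^k\to x'$ and that $u_2^k\to u_2$ almost surely. For $0<t<1$, the point $x_t=(1-t)x+tx^0$ is strictly feasible for $u$, and for $u^k$ when $k$ is large. Dominated convergence gives $j(x_t,u^k)\to j(x_t,u)$. By Fatou's lemma,

$$j(x',u)\le\liminf j(x^k,u^k)\le j(x_t,u)\le(1-t)\varphi(u)+t\,j(x^0,u).$$

Now let $t\downarrow0$.

The next proposition supplies sets of small measure on which uncountably many inequalities can be checked at once.

PROPOSITION 3. *Let $Z$ be a separable metric space, and let $D_1,D_2,\dots$ be real functions on $S\times Z$, measurable in $s$. Suppose that for each $i$ and $\zeta$, the function $D_i(s,\cdot)$ is almost surely continuous at $\zeta$. Then there are disjoint sets $B_1,B_2,\dots$, of arbitrarily small total measure, such that for all $i,k,\zeta$,*

$$D_i(\cdot,\zeta)\le0\text{ a.s. on }B_k\quad\text{implies}\quad D_i(\cdot,\zeta)\le0\text{ a.s. on }S.$$

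We call the $B_k$ *test sets* for the $D_i$.

*Proof.* Fix a countable dense set $Z_0\subset Z$ and a countable base. Consider the countably many sets

$$A=\{s\mid D_i(s,\zeta')\ge\eta\text{ for all }\zeta'\in O\cap Z_0\},$$

with $O$ in the base and $\eta>0$ rational. If $D_i(\cdot,\zeta)>0$ on a nonnull set, continuity shows that some such $A$ with $\zeta\in O$ is nonnull, and that $D_i(\cdot,\zeta)\ge\eta$ almost surely on it. It is therefore enough that each $B_k$ meet each nonnull $A$ in a nonnull set.

List all pairs consisting of a nonnull $A$ and an index $k$ as $(A_l,k_l)$. Choose $A_l'\subset A_l$ with $0<\sigma(A'_{l+1})\le\sigma(A'_l)/3$ and $\sigma(A_1')$ small. The sets $A'_l\setminus\bigcup_{i>l}A'_i$ are disjoint and nonnull. Let $B_k$ be the union of those with $k_l=k$.

**3. The interior of the set of regular problems.** For $u\in\Omega$ define

$$\kappa(u)=\inf\Big\{\frac{j(x,u)-\varphi(u)}{|H(x,u_2)|}\ \Big|\ x\in C_1,\ H(x,u_2)<0\Big\}.$$

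This is the least extra cost per unit of uniform second-stage margin.

THEOREM 1. *One has*

$$\operatorname{int}\mathrm{Reg}\subset\mathrm{Str}\subset\{u\in\Omega\mid\kappa(u)=0\}\subset\mathrm{Reg},$$

*and the third set is a $G_\delta$. In particular, $\operatorname{int}\mathrm{Reg}=\operatorname{int}\mathrm{Str}$.*

*Proof.* The middle inclusion is obvious. If $\kappa(u)<\eta$, this is witnessed by a point $x$ which, after a slight move towards $x^0$, satisfies the inequalities (1.2) strictly. The same $x$ then serves for all nearby $u$. Thus $\{\kappa<\eta\}$ is open and $\{\kappa=0\}$ is a $G_\delta$.

Suppose $\kappa(u)=0$. Being continuous at $u$, the function $\varphi$ has a subgradient $-\pi$ in the Banach dual of $U$, and $\pi\ge0$. If $x\in C_1$ and $H(x,u_2)=-t<0$, then

$$t\,\pi(\chi_B)\le\varphi(u-t\chi_B)-\varphi(u)\le j(x,u)-\varphi(u)+2\int_B\beta .$$

It follows that $\pi(\chi_B)\to0$ as $\sigma(B)\to0$. By the Radon–Nikodým theorem $\pi\in Y$, so $u\in\mathrm{Reg}$.

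It remains to find irregular problems near any $u\in\Omega\setminus\mathrm{Str}$. Take $\tau>0$ with $u-\tau\chi_S\in\Omega$, and put $t_k=2^{-k}\tau$. Define $u^0=u$ and $u^k=u^{k-1}-t_k\chi_{B_k}$, where $B_k$ is a test set for the function $h(s,x,u_2^{k-1}(s))-a$ of $(x,a)\in C_1\times R$. Then

$$H(x,u_2^k)=H(x,u_2^{k-1})+t_k\quad\text{for all }x\in C_1.$$

The functions $\psi_k(t)=\min\{j(x,u^k)\mid H(x,u^k_2)\le-t\}$ are finite and convex on $[0,t_k]$, and $\psi_k(0)=\varphi(u^k)$. They satisfy

$$\psi_k(t)\ge\psi_{k-1}(t_k+t),\qquad\psi_k(0)\le\psi_{k-1}(t_k)+2\int_{B_k}\beta.\tag{3.1}$$

Let $a_k=[\psi_k(t_{k+1})-\psi_k(0)]/t_{k+1}$. We have $a_0>0$ because $u\notin\mathrm{Str}$. By (3.1) and convexity,

$$a_k\ge a_{k-1}-\frac2{t_{k+1}}\int_{B_k}\beta .$$

Choose each $B_k$ so small that the subtracted term is at most $2^{-k-1}a_0$. Then $a_k\ge a_0/2$ for all $k$, and the sets $E_k=\bigcup_{i>k}B_i$ have measure tending to 0.

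The limit $u^\infty$ of the $u^k$ lies within $\tau$ of $u$, and $0\le u^k-u^\infty\le2t_{k+1}\chi_{E_k}$. Moreover $\varphi(u^\infty)\ge\psi_{k+1}(0)\ge\psi_k(t_{k+1})$. A multiplier $y$ for $u^\infty$ would therefore give

$$\tfrac12a_0t_{k+1}\le\varphi(u^\infty)-\varphi(u^k)\le2t_{k+1}\int_{E_k}e\cdot y_2$$

for every $k$. This is impossible for a summable $y_2$.

**4. Nondegenerate right-hand sides.** Let $E(s)$ be the set of $(x,\omega)\in C_1\times R^m$ such that either $h(s,x,\omega)=0$, or $h(s,x,\omega)<0$ and $q(s,x,\cdot)$ is not differentiable at $\omega$. Call $w\in\mathscr L^\infty_m$ *nondegenerate* if, for every $x\in C_1$, one has $(x,w(s))\notin E(s)$ almost surely. A bounded function pieced together from countably many nondegenerate functions is again nondegenerate.

Fix a measurable $\theta:S\to[0,1]$ whose distribution has no atoms. For $p=(p_0,\dots,p_n)\in(R^m)^{n+1}$ write

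$$w^p=w+\sum_{k=0}^np_k\theta^k .$$

These functions will serve as a finite-dimensional probe, in the manner of [7].

PROPOSITION 4. *For every $w$, the function $w^p$ is nondegenerate for almost every $p$. The degenerate functions form a meager subset of $\mathscr L^\infty_m$.*

*Proof.* We first show that $E(s)$ is covered by countably many sets on each of which $\omega$ is a Lipschitzian function of $x$ and $m-1$ further real parameters (compare [16]). The set $\{h=0\}$ is parametrized by $\omega=\omega'+h(s,x,\omega')e$ with $\omega'\perp e$.

At any other point of $E(s)$ there are an index $i$, rationals $a<b$, and two subgradients of $q(s,\cdot,\cdot)$ whose $\omega_i$-components are $\le a$ and $\ge b$. Fix $i,a,b$ and a compact subset of $\{h<0\}$, and let $\Lambda$ bound the subgradients there. For two such points in this compact set, monotonicity of $\partial q$ shows that $(b-a)|\omega_i-\omega_i'|$ is at most $2\Lambda$ times the distance between their remaining coordinates. This gives the covering.

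Consequently, for any $s_0,\dots,s_n$, the set

$$\{(\omega^0,\dots,\omega^n)\mid\text{some }x\text{ has }(x,\omega^l)\in E(s_l)\text{ for all }l\}\tag{4.1}$$

is covered by countably many Lipschitzian images of subsets of a space of dimension

$$n+(n+1)(m-1)=(n+1)m-1 .$$

It is therefore a null set in $(R^m)^{n+1}$.

For almost every $(s_0,\dots,s_n)$ the numbers $\theta(s_l)$ are distinct, and then $p\mapsto(w^p(s_l))_l$ is an affine bijection. The set of $(p,s_0,\dots,s_n)$ for which $(w^p(s_l))_l$ lies in (4.1) is measurable for the completed product measure, by the projection theorem [3, Theorem III.23]. By Fubini's theorem, its section in $S^{n+1}$ is null for almost every $p$. For each $x$, that section contains the $(n+1)$-fold Cartesian power of $\{s\mid(x,w^p(s))\in E(s)\}$. The first assertion follows.

For $\eta>0$, let $E_\eta(s)$ be the part of $E(s)$ where either $h=0$, or $h\le-\eta$ and the one-sided derivatives of $q$ in some $\omega_i$ differ by at least $\eta$. This set is closed. By compactness of $C_1$ and Fatou's lemma, so is

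$$\{w\mid\sigma\{s\mid(x,w(s))\in E_\eta(s)\}\ge\eta\text{ for some }x\in C_1\}.$$

The latter set has empty interior by the first assertion. Its union over rational $\eta>0$ is the set of degenerate functions.

THEOREM 2. *Let $u\in U$. For almost every $p$ such that $(u_1,u_2^p)\in\Omega$, the following holds for almost every $c\in R^n$. The problem $\mathbf P(u_1,u_2^p)$, with $f_{10}(x)$ replaced by $f_{10}(x)+c\cdot x$, has a unique optimal first-stage decision $x$, and it is regular if and only if $H(x,u_2^p)<0$.*

*Proof.* Put $w=u_2^p$ and

$$\Theta(x',\tau)=c\cdot x'+j(x',(u_1,w+\tau e)),\qquad\Phi(\tau)=\min_{x'}\Theta(x',\tau).$$

We discard three null sets. By Proposition 4 we may assume that $w$ is nondegenerate. The optimal value is continuous in $(p,c)$ and convex in $p$, so by Fubini's theorem we may assume that $\Phi$ is differentiable at 0. Finally, Drusvyatskiy and Lewis [4, Corollary 3.5], using a theorem of Larman, show that almost every linear perturbation of a proper convex function on $R^n$ has at most one minimizer, and that 0 is in the relative interior of the subdifferential there. We may thus assume that $x$ is unique and $0\in\operatorname{ri}\partial_x\Theta(x,0)$.

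If $H(x,w)<0$, regularity follows from Theorem 1. Suppose that $H(x,w)=0$ and that a multiplier $y$ exists. Then $\Phi'(0)=-M$, where $M=\int e\cdot y_2$. By Proposition 1(a) and nondegeneracy, $-y_2(s)$ is almost surely the gradient of $q(s,x,\cdot)$ at $w(s)$. By monotone convergence, the right derivative of $\Theta(x,\cdot)$ at 0 is also $-M$.

Take $\nu\in\partial_xH(x,w)$. Then

$$\nu\cdot(x'-x)\le H(x',w)\le\tau\quad\text{for }(x',\tau)\in\operatorname{dom}\Theta.\tag{4.2}$$

In particular $\nu\in\partial_x\Theta(x,0)$, and therefore $-t\nu\in\partial_x\Theta(x,0)$ for some $t>0$. The convex function $\tau\mapsto\min_{x'}[\Theta(x',\tau)+t\nu\cdot(x'-x)]$ thus has the value $\Theta(x,0)$ at 0. It is finite near 0, so it has a subgradient $-\mu$ there:

$$\Theta(x',\tau)+t\nu\cdot(x'-x)\ge\Theta(x,0)-\mu\tau\quad\text{for all }x',\tau.$$

Taking $x'=x$ and $\tau\downarrow0$, we find $\mu\ge M$. On the other hand, (4.2) now gives $\Phi(\tau)\ge\Phi(0)-(\mu+t)\tau$ for all $\tau$. Hence $\mu+t=M$, a contradiction.

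**5. Category.** From now on the cost is held fixed.

THEOREM 3. *Suppose the functions $f_{2i}(s,\cdot,z)$, $i=0,\dots,m$, are differentiable for all $s\in S$ and $z\in C_2$. Then $\mathrm{Reg}\setminus\operatorname{int}\mathrm{Reg}$ is meager. In particular, for all $u\in\Omega$ outside a meager set, $\mathbf P(u)$ is regular if and only if $u\in\mathrm{Str}$.*

The idea is to start from a regular problem and relax its constraints in the few scenarios where the optimal $x$ has little margin. This disturbs the optimality condition. A maximal rank argument shows that the disturbance can be cancelled exactly by changing $u_2$ in other scenarios.

*Proof.* Let $\mathscr R$ be the set of $u\in\mathrm{Reg}$ with $u_2$ nondegenerate. We shall prove:

(5.1) *If $\mathscr R$ is dense in a small ball $G$, then $G$ meets $\operatorname{int}\mathrm{Reg}$.*

This implies that $\mathscr R\setminus\operatorname{int}\mathrm{Reg}$ is nowhere dense. Proposition 4 and Theorem 1 then give the result.

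Let $(v,-\lambda)\in\partial q(s,x,\omega)$, and let $z$ attain the minimum defining $q(s,x,\omega)$. Apply the subgradient inequality at $(x',\omega')$, where $\omega_i'=\omega_i+f_{2i}(s,x',z)-f_{2i}(s,x,z)$. It shows that $v$ is a subgradient, hence the gradient, of $f_{20}(s,\cdot,z)+\sum\lambda_if_{2i}(s,\cdot,z)$ at $x$. Thus $\lambda$ determines $v$.

It follows that if $w$ is nondegenerate, $x\in C_1$ and $H(x,w)\le0$, then $q(s,\cdot,\cdot)$ is almost surely differentiable at $(x,w(s))$. Write

$$g_w(s,x)=\nabla_xq(s,x,w(s)).$$

For pairs of this kind, [11, Theorem 24.5] gives

$$g_{w^k}(s,x^k)\to g_w(s,x)\ \text{ a.s.}\qquad\text{if }x^k\to x\text{ and }\|w^k-w\|\to0.\tag{5.2}$$

Write $G=G_1\times G_2$, and let $W$ be the set of nondegenerate elements of $G_2$. Let $\mathscr F\subset W$, and let $x\in C_1$ have $H(x,w)\le0$ for all $w\in\mathscr F$. Define $L(x,\mathscr F)$ to be the smallest subspace of $R^n$ that almost surely contains each of the differences

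$$g_w(s,x)-g_{w'}(s,x),\qquad w,w'\in\mathscr F .$$

If $x^k\to x$ through such points, then by (5.2) every limit of a subsequence of the spaces $L(x^k,\mathscr F)$ contains $L(x,\mathscr F)$. In particular the dimension is lower semicontinuous in $x$.

*Step 1: maximal rank.* For $u\in G$ put

$$W(u)=\{w\in W\mid H(\cdot,w)<0\text{ on }X(u)\},\qquad r(u)=\min_{x\in X(u)}\dim L(x,W(u)).$$

The set $W(u)$ contains every $w\in W$ with $w\ge u_2+\epsilon e$ for some $\epsilon>0$. Hence $u_2$ lies in its closure.

Let $r$ be the largest value of $r(u)$ on $G$, attained at $u^0$. By semicontinuity and compactness of $X(u^0)$, there are a finite nonempty $\mathscr F\subset W(u^0)$, a compact convex neighborhood $N$ of $X(u^0)$ relative to $C_1$, and $\epsilon_1>0$, such that

$$\dim L(x,\mathscr F)\ge r,\qquad H(x,w)\le-2\epsilon_1\qquad\text{for }x\in N,\ w\in\mathscr F.$$

Write $L(x)=L(x,\mathscr F)$, and let $N^\circ$ be the interior of $N$ relative to $C_1$. We have

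$$L(x^k)\to L(x)\qquad\text{if }x^k\to x\text{ in }N\text{ and }\dim L(x^k)=r.\tag{5.3}$$

Suppose $u\in G$ and $X(u)\subset N$. Then $\mathscr F\subset W(u)$. By maximality of $r$, some $x\in X(u)$ has $L(x,W(u))=L(x)$, of dimension $r$. Call such an $x$ *distinguished*. If moreover $u_2\in W$, then by (5.2)

$$g_w(s,x)-g_{u_2}(s,x)\in L(x)\ \text{ a.s.}\qquad\text{for every }w\in W(u).\tag{5.4}$$

*Step 2: the gradient can be moved in every direction of $L(x)$.* We claim that there are $u\in\mathscr R\cap G$ with $X(u)\subset N^\circ$, and a distinguished $x\in X(u)$, with the following property.

(5.5) *For each nonzero $d\in L(x)$ there is $w\in\mathscr F$ such that $d\cdot g_w(s,x)<d\cdot g_{u_2}(s,x)$ on a nonnull set.*

Let $q'$ denote the directional derivative in $x$. Choose disjoint test sets $B_w$, $w\in\mathscr F$, for the functions

$$q'(s,x,w(s);d)-q'(s,x,w'(s);d),\qquad w,w'\in\mathscr F,$$

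of $(x,d)\in N\times R^n$. The continuity required in Proposition 3 holds wherever $q$ is differentiable. Obtain $u^*\in G$ from $u^0$ by replacing $u_2^0$ with $w$ on each $B_w$. If the test sets are small enough, $X(u^*)\subset N^\circ$ by Proposition 2.

Take $u^k\in\mathscr R\cap G$ converging to $u^*$. For large $k$ we have $X(u^k)\subset N^\circ$, and we pick a distinguished $x^k$. If the claim were false, there would be unit vectors $d^k\in L(x^k)$ with

$$d^k\cdot g_{u_2^k}(s,x^k)\le d^k\cdot g_{w'}(s,x^k)\ \text{ a.s.}\qquad\text{for all }w'\in\mathscr F.$$

Pass to a subsequence with $x^k\to x$ and $d^k\to d$. By (5.3), $d\in L(x)$. By (5.2), $d\cdot g_w(s,x)\le d\cdot g_{w'}(s,x)$ almost surely on $B_w$, and therefore almost surely on $S$. As $w$ and $w'$ are arbitrary, $d\perp L(x)$. This contradicts $|d|=1$.

*Step 3: creating a margin.* Fix $u$ and $x$ as in Step 2, and write $g=g_{u_2}(\cdot,x)$. By Proposition 1(a), $g$ is summable and $-\int g\in\partial_xF_1(x,u_1)$.

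By (5.4), the vectors $\int_A(g_w(\cdot,x)-g)$, with $A\in\Sigma$ and $w\in\mathscr F$, lie in $L(x)$. By (5.5), their convex hull is a neighborhood of 0 in $L(x)$. The same is then true of finitely many of them, say

$$a_i=\int_{A_i}(g_{w_i}(\cdot,x)-g),\qquad i=1,\dots,p.$$

Let $\delta>0$. By (2.3) we can shrink the $A_i$ so that all the $a_i$ and $\sigma(A_i)$ are multiplied by one small positive factor. Thus we may assume $\sum\sigma(A_i)<\delta$.

Choose a countable family $\mathscr F'$, with $\mathscr F\subset\mathscr F'\subset W$, whose closure contains the convex hull of $\mathscr F$. Take it so close to this convex hull that it stays at a positive distance from the boundary of $G_2$, and $H\le-\epsilon_1$ on $N\times\mathscr F'$. Then $\mathscr F'\subset W(u)$. Choose disjoint test sets $B'_w$, $w\in\mathscr F'$, for the nonnegative functions

$$D_w(s,x')=q(s,x',w(s))-q(s,x,w(s))-g_w(s,x)\cdot(x'-x),\qquad x'\in N.$$

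Let $E$ be the union of the $B'_w$ and the set $\{s\mid h(s,x,u_2(s))>-\epsilon\}$. Since $u_2$ is nondegenerate, we can make $\sigma(E)$ as small as we wish by the choice of $\epsilon>0$ and the test sets. In particular we take $\sigma(E)<\delta$.

Define $\tilde w_i$ to be $w$ on each $B'_w$, a fixed member of $\mathscr F$ on the rest of $E$, $w_i$ on $A_i\setminus E$, and $u_2$ elsewhere. The vectors $\int(g_{\tilde w_i}(\cdot,x)-g)$ lie in $L(x)$ by (5.4). They tend to $a_i$ as $\sigma(E)\to0$, by (2.1) and the summability of $g$. For small $E$ their convex hull therefore contains 0.

By (2.3) the $\tilde w_i$ can be pieced together into a function $\tilde w\in W$ with

$$\int g_{\tilde w}(\cdot,x)=\int g,\qquad H(x,\tilde w)\le-\min(\epsilon,\epsilon_1),\qquad\tilde w=w\text{ on each }B'_w.$$

Put $\tilde u=(u_1,\tilde w)$. By Proposition 1(b), $x\in X(\tilde u)$. Since $\tilde w=u_2$ outside a set of measure less than $2\delta$, Proposition 2 gives $X(\tilde u)\subset N^\circ$ if $\delta$ was taken small enough.

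*Step 4: the other solutions.* We show that

$$x'-x\perp L(x')\qquad\text{for every }x'\in X(\tilde u).\tag{5.6}$$

For $w\in\mathscr F'$, Proposition 1(b) gives $D_w(s,x')=0$ almost surely on $B'_w$, hence almost surely on $S$. So for almost every $s$, all the functions $q(s,\cdot,w(s))$, $w\in\mathscr F'$, are affine on $[x,x']$. Let $w,w'\in\mathscr F$. By continuity we have, for almost every $s$, a representation

$$q\big(s,\,x+\tau(x'-x),\,(1-t)w(s)+tw'(s)\big)=a(t)+\tau b(t),\qquad0\le\tau,t\le1.$$

This function of $(\tau,t)$ is convex and Lipschitzian. Suppose $a$ and $b$ are differentiable at $t\in(0,1)$. The midpoint inequality for $(0,t-\eta)$ and $(1,t+\eta)$ gives $\eta b'(t)\ge o(\eta)$ for both signs of $\eta$, so $b'(t)=0$.

Hence $b(0)=b(1)$. This says that $g_w(s,x')\cdot(x'-x)=g_{w'}(s,x')\cdot(x'-x)$ almost surely, and (5.6) follows.

*Step 5: all problems near $\tilde u$ are regular.* For $u'$ near $\tilde u$ we have $X(u')\subset N$. Let $x'\in X(u')$ be distinguished, and let $\xi$ be the orthogonal projection of $x$ on the affine set $x'+L(x')^\perp$. By Proposition 2, (5.3) and (5.6), $\xi\to x$ as $u'\to\tilde u$. There are thus an open neighborhood $G'\subset G$ of $\tilde u$ and $\epsilon_2>0$ such that $\xi\in C$ and $H(\xi,u_2')\le-\epsilon_2$ whenever $u'\in G'$.

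Let $u'\in\mathscr R\cap G'$ have the multiplier $y$, and fix $w\in\mathscr F$. Since $x'-\xi\perp L(x')$, Proposition 1(a), (2.2) and (5.4) yield

$$\epsilon_2\,e\cdot y_2(s)\le2\beta(s)+g_{u_2'}(s,x')\cdot(x'-\xi)=2\beta(s)+g_w(s,x')\cdot(x'-\xi).$$

By (2.1), $0\le y_2\le\Lambda\beta e$ for a constant $\Lambda$ independent of $u'$.

Any point of $G'$ is a limit of points of $\mathscr R\cap G'$. The first components of their multipliers are bounded because $\varphi$ is locally Lipschitzian, and the second components are dominated by one summable function. By the Dunford–Pettis theorem a subsequence converges weakly in $Y$, and (1.4) passes to the limit. Thus $G'\subset\mathrm{Reg}$, which proves (5.1).

COROLLARY. *Under the hypothesis of Theorem 3, the following are equivalent for an open set $G\subset\Omega$:*

(a) *Reg is residual in $G$;*

(b) *Str is dense in $G$;*

(c) *Reg contains a dense open subset of $G$.*

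*Proof.* Theorem 3 and Baire's theorem show that (a) implies (c). Theorem 1 shows that (c) implies (b) and that (b) implies (a).

**6. Recourse problems for which regularity is typical.** In this section we suppose that

$$f_{20}(s,x,z)=k_0(s,z),\qquad f_{2i}(s,x,z)=k_i(s,z)+T_i(s)x,\quad i=1,\dots,m,\tag{6.1}$$

where $T_i(s)$ is the $i$th row of a matrix $T(s)$. The $k_i$ need not be smooth, and Theorem 3 applies. With $Q(s,\omega)=q(s,0,\omega)$ we have $q(s,x,\omega)=Q(s,\omega-T(s)x)$. Let

$$\Gamma(s)=\{\omega\mid h(s,0,\omega)=0,\text{ and }h(s,d,\omega)<0\text{ for some }d\in R^n\}.$$

This is the relatively open part of the boundary of $\operatorname{dom}Q(s,\cdot)$ from which a change of $x$ can lead into the interior. Call $\omega\in\Gamma(s)$ *steep* if $\partial Q(s,\omega)=\varnothing$, that is, if the finite-dimensional program defining $Q(s,\omega)$ has no Kuhn–Tucker vector.

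THEOREM 4. *Fix second-stage data of the form (6.1).*

(a) *Suppose that, almost surely, the steep points are dense in $\Gamma(s)$. Then for every choice of first-stage data, Reg contains a dense open subset of $\Omega$.*

(b) *Otherwise there are first-stage data, with $C_1$ a segment and $f_{10}$ linear, for which Reg is meager in some open ball contained in $\Omega$.*

*Proof.* For (a), let $G$ be a small ball with center $u$ and radius $\rho$. By the preceding corollary it suffices to show that $G$ meets Str. We use $x^0$ and $\epsilon_0$ from (2.4), and $W$ and $g_w$ from §5. Let $K$ be the compact convex set $\operatorname{dom}j(\cdot,u)$, and let $\gamma$ be the oscillation of $f_{10}$ on $C_1$.

We claim that each $x\in K$ admits $w\in W$ with $H(x,w)<0$, and that when $H(x,u_2)=0$ one can also arrange

$$\int g_w(s,x)\cdot(x-x^0)>\gamma.\tag{6.2}$$

Only the case $H(x,u_2)=0$ needs proof. The set $A=\{s\mid-\rho/4<h(s,x,u_2(s))\le0\}$ is then nonnull. By (2.4), for almost every $s\in A$ the point

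$$u_2(s)+h(s,x,u_2(s))e-T(s)x$$

belongs to $\Gamma(s)$, so there are steep points arbitrarily near it. Since $\partial Q(s,\cdot)$ has a closed graph, subgradients tend to infinity in norm as a steep point is approached.

Given $\Lambda>0$, there is therefore a rational vector $b$, of norm less than $\rho/2$, such that at $(x,u_2(s)+b)$ we have $h<0$ and the derivative of $q(s,x,\cdot)$ in the direction $e$ is less than $-\Lambda$. Let $b(s)$ be the first such vector in a fixed enumeration. Choose $A'\subset A$, with $\sigma(A')\ge\sigma(A)/2$, on which $h(s,x,u_2(s)+b(s))$ is bounded away from 0.

Put $w^*=u_2+b$ on $A'$ and $w^*=u_2+\rho e/2$ elsewhere. Then $w^*\in G_2$ and $H(x,w^*)<0$. Fatou's lemma, and (2.2) with $\xi=x^0$, give

$$\liminf_{W\ni w\to w^*}\int g_w(s,x)\cdot(x-x^0)\ge\tfrac12\epsilon_0\Lambda\sigma(A)-2\int\beta.$$

A large $\Lambda$ proves the claim.

By (5.2) and (2.1), $\int g_w(s,x)$ is continuous in $x\in C_1$ where $H(x,w)<0$. Hence $K$ is covered by finitely many relatively open sets $O_i$, each with a function $w_i\in W$, such that $H(\cdot,w_i)<0$ on $O_i$ and one of the following holds: $H(\cdot,u_2)<0$ throughout $O_i$, or $w_i$ satisfies (6.2) throughout $O_i$. Take a continuous partition of unity $\alpha_i$ subordinate to this covering, and define

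$$V(x)=\sum_i\alpha_i(x)\int g_{w_i}(s,x).$$

Kakutani's fixed point theorem gives a point $x\in K$ which minimizes $f_{10}(x')+V(x)\cdot x'$ over $x'\in K$. Then $V(x)\cdot(x-x^0)\le\gamma$, and by (6.2) this forces $H(x,u_2)<0$. So $K$ coincides near $x$ with $\operatorname{dom}F_1(\cdot,u_1)$, and $-V(x)\in\partial_xF_1(x,u_1)$.

Using (2.3), piece together the $w_i$ with $\alpha_i(x)>0$ into $w\in W$ with $\int g_w(s,x)=V(x)$. Then $H(x,w)<0$, and $x\in X(u_1,w)$ by Proposition 1(b). Thus $(u_1,w)\in G\cap\mathrm{Str}$.

For (b), consider an $s$ for which the steep points are not dense. A nonempty relatively open part of $\Gamma(s)$ is covered by the closed sets

$$\{\omega\mid e\cdot\lambda\le k\text{ for some }\lambda\in-\partial Q(s,\omega)\},\qquad k=1,2,\dots.$$

By Baire's theorem, one of them contains a relative neighborhood of some $\omega^0\in\Gamma(s)$. If $\omega$ is near $\omega^0$ and $h(s,0,\omega)<0$, the point $\omega+h(s,0,\omega)e$ lies in that neighborhood. Monotonicity of $\partial Q$ then gives $e\cdot\lambda\le k$ for all $\lambda\in-\partial Q(s,\omega)$. Hence $Q(s,\cdot)$ is Lipschitzian near $\omega^0$ on the set where $h(s,0,\cdot)<0$.

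Choose a small rational $d$ with $h(s,d,\omega^0)<0$, and then a rational $b$ near $\omega^0$ and outside $\operatorname{dom}Q(s,\cdot)$. For suitable rational $\epsilon>0$ and $\Lambda>0$ we obtain

$$h(s,0,b)>\epsilon,\qquad h(s,d,b)<-\epsilon,\qquad|q(s,td,\omega)-q(s,t'd,\omega)|\le\Lambda|t-t'|,\tag{6.3}$$

the last inequality holding whenever $t,t'\in[0,1]$, $\|\omega-b\|<\epsilon$, and $h<0$ at both points. These conditions are measurable in $s$, since they can be checked at rational points. By countability, one choice of $(b,d,\epsilon,\Lambda)$ satisfies them on a set $S_0$ of positive measure.

Take $C_1=[0,d]$, no other first-stage constraints, and a linear $f_{10}$ with $f_{10}(d)=\Lambda+1$. Let $u_2=b$ on $S_0$. Elsewhere let $u_2$ be so large that the inequalities (1.3) hold with margin $\epsilon$ on all of $C_1\times C_2$.

If $\|u'-u\|<\epsilon$, then $H(d,u_2')<0<H(0,u_2')$. In particular $u'\in\Omega$. A point $td\in C_1$ with $H(td,u_2')<0$ has $t>0$, and by (6.3) a slight decrease of $t$ lowers $j(td,u')$. So Str misses this ball, and Reg is meager in it by Theorem 3.

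COROLLARY. *Suppose (6.1) holds with the $k_i(s,\cdot)$ affine and $C_2$ a polytope. Then Reg is residual in $\Omega$ for every first stage if and only if, almost surely, the set of right-hand sides for which the second-stage problem is feasible does not depend on $x\in R^n$.*

*Proof.* The function $Q(s,\cdot)$ is polyhedral, so there are no steep points [11, Theorem 23.10]. The condition of Theorem 4(a) reduces to $\Gamma(s)=\varnothing$ almost surely. This means that $\operatorname{dom}Q(s,\cdot)$ is invariant under translation by the range of $T(s)$.

**7. Examples.** In the first two examples $s$ is uniformly distributed on $[0,1]$, there are no first-stage inequalities, and we write $u$ for $u_2$.

The example in [12, §5] minimizes $x\in[0,1]$ subject to $z(s)\in[0,1]$ and $s-x+z(s)\le u(s)$. For $u\in\Omega$ near 0, the solution is $x=\operatorname{ess\,sup}(s-u(s))$, and $H(x,u)=0$. The failure of dual attainment found there at $u=0$ is therefore the typical behavior. The nearby regular problems are dense among the feasible ones, but they form a meager set.

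Next let $c\ge1$ and $\|u\|<1$, and consider the problem

$$\text{minimize }-cx-\int z(s)\quad\text{subject to}\quad x\in[-2,2],\quad z(s)\in[0,2],\quad x+z(s)^2\le u(s).\tag{7.1}$$

Here $q=-\sqrt{\omega-x}$ in the relevant range, and the only point of $\Gamma(s)$ is steep. Put

$$a=\operatorname{ess\,inf}u,\qquad I(u)=\int\frac{1}{2\sqrt{u(s)-a}}\in(0,+\infty].$$

The optimal $x$ is less than $a$ if $I(u)>c$, and equals $a$ otherwise. By Proposition 1(a), the only candidate for a multiplier is $y=1/(2\sqrt{u-x})$, and it is a multiplier exactly when $\int y=c$. Thus

$$u\in\mathrm{Str}\iff I(u)>c,\qquad u\in\mathrm{Reg}\iff I(u)\ge c.$$

The function $I$ is lower semicontinuous, and it is infinite at $\max(u,a+\delta)$ for every $\delta>0$. So Str is open and dense in the unit ball, although relatively complete recourse fails.

For $u(s)=p_0+p_1s$ one has $I(u)=|p_1|^{-1/2}$. Hence Reg and Str are not equal. Moreover the irregular problems, though nowhere dense in $\mathscr L^\infty$, occupy a set of positive area in this plane. Category and measure give the same criterion for regularity, but they need not agree on how often it is met.

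Finally, suppose an index $i=1,2,\dots$ is observed first, with probability $2^{-i}$, after which one faces (7.1) with $c=i$ and right-hand side $u(i,\cdot)$. This is a three-stage problem with a trivial first stage. Its optimal value is the weighted sum of the values in (7.1). Since $\sum i2^{-i}<\infty$, it has a summable multiplier if and only if $I(u(i,\cdot))\ge i$ for all $i$. The regular problems are therefore residual in the open unit ball.

They have no interior point, however. Given $\delta>0$, choose $i>\delta^{-1/2}$ and let $a=\operatorname{ess\,inf}u(i,\cdot)$. On the set where $u(i,s)<a+\delta$, replace $u(i,\cdot)$ by a function whose conditional distribution is uniform on $[a-\delta,a]$. This changes $u$ by at most $2\delta$ and makes $I(u(i,\cdot))\le\delta^{-1/2}<i$. Thus Theorem 3 does not extend to three stages.
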